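\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pre}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\begin{frontmatter}

\title{Symmetry breaking at every temperature and failure of Gaussian concentration in a quantum spin chain with absolutely summable interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spin system in which every spin has bounded interaction energy is expected to be disordered above a threshold temperature. For quantum systems this is known when the interactions are few-body, or decay rapidly with the number of spins involved. We ask whether such a restriction is needed. First, we construct a translation-invariant spin-$1/2$ chain whose spin-flip symmetry is spontaneously broken at \emph{every} finite positive temperature. Its interaction has infinite range and unbounded many-body order, but it satisfies $\sum_{X\ni0}|X|^\alpha\|h_X\|<\infty$ for all $\alpha<1/3$. Equilibrium states are defined by the Gibbs variational principle. In this chain, the Gaussian concentration bound fails at each temperature for some few-body observable. Second, we show that the phenomenon requires noncommutativity. If the interaction terms commute and the energy of each spin is at most $g$, then above the temperature $2g$ Gaussian concentration holds for observables with mutually commuting terms, and a translation-invariant system has only one translation-invariant equilibrium state. No bound on the sizes of the terms is needed.
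\end{abstract}

\begin{keyword}
Long-range interactions \sep Many-body interactions \sep Threshold temperature \sep Spontaneous symmetry breaking \sep Concentration bound \sep Ensemble equivalence
\end{keyword}

\end{frontmatter}

\section{Introduction}

One of the most general predictions of statistical mechanics is that heating destroys order. Kuwahara and Saito~\cite{KS} gave a version of it for quantum spins that needs no geometry. They consider $H=\sum_Xh_X$ under two assumptions: the terms containing any given spin have total norm at most $g$, and each term contains at most $k$ spins. For inverse temperatures $\beta<1/(8e^3gk)$ they obtain a Gaussian concentration bound, from which ensemble equivalence and weak eigenstate thermalization follow. Related high-temperature results for long-range systems appear in Refs.~\cite{SSA,Berg,PZC}.

The two assumptions have different status. The first fixes the energy scale, since for $\beta g\ll1$ changing one spin costs much less than the thermal energy. The second controls a cluster expansion, and its physical necessity is unclear. This paper addresses the following question: \emph{does a bound on the energy of each spin, by itself, guarantee a high-temperature phase?} For translation-invariant systems, this asks whether the translation-invariant equilibrium state is unique near the origin of the Banach space of absolutely summable interactions~\cite{Israel,BR}.

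The standard criteria all penalize large terms. Dobrushin's classical theorem requires $\sum_{X\ni0}|X|\,\|h_X\|<\infty$ (see Ref.~\cite{BK} for a review), and the usual quantum theorems require an exponential weight in $|X|$~\cite{BR,FU}. The known counterexamples leave the question open. Dobrushin and Martirosyan~\cite{DM} showed that analyticity can fail without exponential weights, but their singularities come from complex interactions. Israel's generic phase transitions~\cite{Israel} are dense in a larger space, where the energy of a spin may be infinite. Models of entropic order~\cite{HHKLP,Lucas} stay ordered at arbitrarily high temperature by using unbounded local degrees of freedom.

The closest result is due to Putterman, Zlokapa and Cotler~\cite{PZC}. For Pauli Hamiltonians without geometric constraints, they show that the threshold $\beta$ scales as $k^{-1/2}$, and they give examples whose free energy is singular at that scale. Large $k$ can therefore move a real transition to small $\beta g$. Each of their examples is few-body and is disordered at sufficiently high temperature.

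Our findings are as follows.
\begin{enumerate}
\item There is a single translation-invariant spin-$1/2$ chain with $g\le1$, with terms of unbounded size and range, that breaks its spin-flip symmetry at every $\beta\in(0,\infty)$ (Theorem~\ref{thm:main}).
\item In this chain, Gaussian concentration fails at each temperature for some few-body observable (Corollary~\ref{cor:fail}).
\item If the terms of $H$ commute, then Gaussian concentration for observables with commuting terms holds for $\beta<1/(2g)$, independently of $k$ (Theorem~\ref{thm:comm}). In this range, translation-invariant phases cannot coexist (Corollary~\ref{cor:unique}).
\end{enumerate}
The answer to the question is therefore negative, and the obstruction is a quantum effect.

Section~\ref{sec:setup} states the main theorem, and Section~\ref{sec:comm} treats commuting interactions. Section~\ref{sec:summary} lists open problems. The chain is constructed in Section~\ref{sec:proof}, with three auxiliary propositions proved in the appendices.

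\section{Setup and main results}\label{sec:setup}

An interaction assigns to each nonempty finite set $X$ of finite-dimensional spins a Hermitian operator $h_X$ acting on $X$. We always assume
\begin{align}
\sum_{X\ni v}\|h_X\|\le g\quad\text{for every spin }v,\label{eq:g}
\end{align}
and we put no bound on $|X|$. For a set $\Lambda$ of $n$ spins, let
\begin{align}
H_\Lambda=\sum_{X\subset\Lambda}h_X,\qquad Z_\Lambda=\tr e^{-\beta H_\Lambda},\qquad \rho=e^{-\beta H_\Lambda}/Z_\Lambda .
\end{align}
We write $\langle F\rangle_\beta=\tr(\rho F)$, and $\Pr_\rho$ for the distribution of the outcome when $F$ is measured in $\rho$. The normalized trace is denoted by $\ntr$.

For translation-invariant interactions on $\Z^D$ we use the following standard facts~\cite{Israel,BR}. The translation-invariant states form a weak-$*$ compact convex set. On it, the entropy density $s(\omega)$ is affine and upper semicontinuous, and the energy density $e(\omega)$ is affine and continuous. Along cubes, the pressure exists and satisfies
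\begin{align}
\Pre:=\lim_{n\to\infty}\frac1n\log Z_\Lambda=\max_\omega\,[s(\omega)-\beta e(\omega)].\label{eq:var}
\end{align}
The maximizers are the \emph{equilibrium states}. Their extreme points, the \emph{pure phases}, are ergodic. For a local Hermitian operator $o$ on the chain, with translates $o_x$, put
\begin{align}
q(L;\omega)=\omega\Bigl(\Bigl[\frac1L\sum_{x=0}^{L-1}o_x\Bigr]^2\Bigr).\label{eq:q}
\end{align}
Convexity of the square gives $q(2L;\omega)\le q(L;\omega)$. The limit $q(\infty;\omega)$ exists, and it equals $\omega(o)^2$ when $\omega$ is ergodic.

Let $\Theta$ be the global spin flip of a spin-$1/2$ chain, that is, conjugation by $\sigma^x$ at every site.

\begin{theorem}\label{thm:main}
There is a translation-invariant, $\Theta$-invariant interaction of spins $1/2$ on $\Z$ such that
\begin{align}
\sum_{X\ni0}\|h_X\|\le1,\qquad\sum_{X\ni0}|X|^\alpha\|h_X\|<\infty\quad\text{for all }\alpha<\tfrac13,\label{eq:norms}
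\end{align}
and with the following property. For every $\beta\in(0,\infty)$, there are a local Hermitian operator $o$ with $\Theta(o)=-o$ and a number $\mu>0$ such that every equilibrium state satisfies
\begin{align}
q(\infty;\omega)\ge\mu^2 .
\end{align}
In particular, every pure phase has $|\omega(o)|\ge\mu$ and differs from its spin-flipped partner $\omega\circ\Theta$.
\end{theorem}

The interaction does not depend on $\beta$, while $o$ and $\mu$ do. We postpone the proof to Section~\ref{sec:proof} and first give a consequence for finite systems.

\begin{corol}\label{cor:fail}
For this interaction and any $\beta\in(0,\infty)$, let $F$ be the sum of the translates of $o$ supported in $\Lambda=\{1,\dots,n\}$. Then $\langle F\rangle_\beta=0$, but
\begin{align}
\lim_{n\to\infty}\frac1n\log{\textstyle\Pr_\rho}(F\ge\mu n/2)=0 .
\end{align}
Hence no bound $\Pr_\rho(|F|\ge x)\le Ce^{-x^2/(Cn)}$ holds with $C$ independent of $n$.
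\end{corol}

\textit{Proof of Corollary~\ref{cor:fail}.} The mean vanishes by symmetry. For any equilibrium state $\omega$, the Golden--Thompson inequality and the finite-volume variational principle give
\begin{align}
\log\langle e^{\tau F}\rangle_\beta\ge\log\frac{\tr e^{-\beta H_\Lambda+\tau F}}{Z_\Lambda}\ge\tau\,\omega(F)-n\epsilon_n,\label{eq:GT}
\end{align}
where $\epsilon_n\to0$ by \eqref{eq:var}. Take $\omega$ with $\omega(o)\ge\mu$ and $\tau>0$. We also have
\[
\langle e^{\tau F}\rangle_\beta\le e^{\tau\mu n/2}+e^{\tau\|o\|n}{\textstyle\Pr_\rho}(F\ge\mu n/2).
\]
Thus the lower limit in question is at least $-\tau\|o\|$. Let $\tau\to0$. $\square$

We describe the mechanism informally. Take two families of Pauli strings of weight about $m$, with all coefficients equal to $J$, such that each string anticommutes with about $m^2$ strings of the other family. When $\beta Jm\gg1$, only one family can be polarized in a given region, even though $\beta J$ is tiny. The two choices have almost the same free energy, so a very weak ferromagnetic coupling is enough to order them.

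Three obstacles separate this picture from the theorem. First, translation invariance puts each spin in about $m$ strings, which seems to force $g\gtrsim Jm$. We let neighboring strings of one family anticommute, as in the chains of Refs.~\cite{Fendley,AP}. A sum of $m$ of them then has norm $\sqrt m$, so $g$ is only about $J\sqrt m$. Second, infinitely many scales $m$ must act on one chain without disturbing each other. We give each scale its own spins, selected by conserved local patterns. Third, local order must extend to infinite distance. For this we use a hierarchy of couplings, in the spirit of Dyson~\cite{Dyson} and Israel~\cite{Israel}.

\section{Concentration bound and ensemble equivalence for commuting interactions}\label{sec:comm}

Let $\Lambda$ be an arbitrary finite set of spins. Let $F=\sum_{X\subset\Lambda}f_X$, where the Hermitian operators $f_X$ also obey \eqref{eq:g}, and put $\bar F=\sum_X\|f_X\|$.

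\begin{theorem}\label{thm:comm}
Suppose that the $h_X$ commute with one another and that the $f_X$ commute with one another. The two families need not commute. Put $\beta_c=1/(2g)$. If $\beta+|\tau|<\beta_c$, then
\begin{align}
\log\langle e^{\tau F}\rangle_\beta\le\tau\langle F\rangle_\beta+\frac{\tau^2\bar F}{4(\beta_c-\beta-|\tau|)}.\label{eq:mgf}
\end{align}
\end{theorem}

This has the form of Theorem~1 of Ref.~\cite{KS}, with $k$ removed. The threshold is optimal up to a factor of two, because the Curie--Weiss model orders at $\beta g=1$.

\begin{corol}\label{cor:unique}
A translation-invariant interaction on $\Z^D$ with commuting terms obeying \eqref{eq:g} has exactly one translation-invariant equilibrium state for $\beta<1/(2g)$.
\end{corol}

\textit{Proof of Corollary~\ref{cor:unique}.} Let $f$ be local and Hermitian with $\|f\|\le g$. Choose $b$ so that its translates by $b\Z^D$ have disjoint supports, and let $F$ be the sum of those inside a cube. Compare \eqref{eq:GT} with \eqref{eq:mgf} for small $\tau$ of both signs. This gives $\langle F\rangle_\beta/n\to\omega(f)/b^D$ for every equilibrium state $\omega$. $\square$

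The passage from concentration to the microcanonical ensemble follows Ref.~\cite{KS}.

\begin{corol}\label{cor:ens}
Under the assumptions of Theorem~\ref{thm:comm}, let $\beta<\beta_c$ and $\Sigma^2=5\bar F/(\beta_c-\beta)$. Then, for $x\ge0$,
\begin{align}
{\textstyle\Pr_\rho}(|F-\langle F\rangle_\beta|\ge x)\le2e^{-x^2/\Sigma^2}.\label{eq:tail}
\end{align}
If an energy shell $(U-\Delta,U]$ contains $\mathcal N$ eigenstates and has canonical probability $w>0$, then
\begin{align}
\frac1{\mathcal N}\sum_{E\in(U-\Delta,U]}\bigl(\langle E|F|E\rangle-\langle F\rangle_\beta\bigr)^2\le\Sigma^2\Bigl(2+\beta\Delta+\log\frac1w\Bigr).\label{eq:eth}
\end{align}
\end{corol}

Since $\bar F\le gn$, this gives ensemble equivalence and weak eigenstate thermalization for $F/n$ whenever $\beta\Delta+\log(1/w)\ll n$.

\textit{Proof of Corollary~\ref{cor:ens}.} We may assume $x\le2\bar F$. Markov's inequality and \eqref{eq:mgf}, with $|\tau|=2x(\beta_c-\beta)/(\bar F+2x)$, bound each tail by $\exp[-(\beta_c-\beta)x^2/(\bar F+2x)]$. This proves \eqref{eq:tail}.

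The microcanonical state is at most $A\rho$, where $A=e^{\beta\Delta}/w$. Its expectation of $(F-\langle F\rangle_\beta)^2$ is therefore at most
\[
\int_0^\infty\min(1,2Ae^{-u/\Sigma^2})\,du\le\Sigma^2(2+\log A).
\]
This expectation dominates the left side of \eqref{eq:eth}. $\square$

\subsection{Proof of Theorem~\ref{thm:comm}}

The argument is an operator version of the trickle-down method for localization schemes~\cite{CE,AKV}. We switch the interaction on gradually and condition on the whole support of one term at a time.

Let $\K$ be the space of operators on $\Lambda$, with inner product $\langle a,b\rangle=\ntr(a^\dagger b)$. Let $\K(S)$ be the subspace of operators supported in $S$. List as $r_1,r_2,\dots$ the maps
\begin{align}
a\mapsto\beta a\,(\|h_X\|-h_X),\qquad a\mapsto(|\tau|\,\|f_X\|+\tau f_X)\,a,
\end{align}
and let $Y_i$ be the set $X$ belonging to $r_i$. These maps commute and are self-adjoint on $\K$. They satisfy $0\le r_i\le w_i$ for numbers $w_i$ with
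\begin{align}
\sum_{i:\,v\in Y_i}w_i\le\varepsilon:=2g(\beta+|\tau|)<1\quad\text{for every }v.\label{eq:eps}
\end{align}
For a positive semidefinite map $G$ on $\K$, define the conditional variance
\[
D_G(a|S)=\min_{b\in\K(S)}\langle a-b,G(a-b)\rangle .
\]
It is increasing and superadditive in $G$, and decreasing in $S$.

Call $(R,G)$ \emph{admissible at time $t$} if $G=K\exp(t\sum_ir_i)$, where $K$ is a possibly empty product of maps $r_i$ with $Y_i\subset R$. Call weights $p_X\ge0$ \emph{admissible} if $\sum_{X\ni v}p_X\le1$ for all $v$. Let $C(t)$ be the least constant $C\ge1$ such that
\begin{align}
D_G\Bigl(\sum_Xp_Xa_X\Big|R\Bigr)\le C\sum_Xp_XD_G(a_X|R)\label{eq:primal}
\end{align}
for all such pairs and weights, and all $a_X\in\K(R\cup X)$. The Cauchy--Schwarz inequality gives $C(t)\le n$.

Consider the Hilbert space with squared norm $D_G(\cdot|R)$, and let $\Pi_X$ project onto the image of $\K(R\cup X)$. Then \eqref{eq:primal} says that $\|\sum_Xp_X\Pi_X\|\le C$. It therefore implies, for every $a\in\K$,
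\begin{align}
\sum_Xp_X\bigl[D_G(a|R)-D_G(a|R\cup X)\bigr]\le C\,D_G(a|R).\label{eq:dual}
\end{align}

At $t=0$, the map $G$ acts only on $R$. Expand each operator in a product orthonormal basis on $\Lambda\setminus R$ that contains the identity. The components are $G$-orthogonal, and $D_G(\cdot|R)$ retains the non-identity ones. Each of these occurs only in those $a_X$ for which $X$ contains its support, and these have total weight at most one. Hence $C(0)=1$.

Now fix a pair $(R,G)$ admissible at time $t$, and put $G'=G(1+u\sum_ir_i)$ with $0<u\le1$. Given $a\in\K$, subtract an element of $\K(R)$ so that $\langle a,Ga\rangle=D_G(a|R)$. For each $i$, write $a=b+b'$, where $b\in\K(R\cup Y_i)$ and $b'$ is $G$-orthogonal to that subspace. The map $r_i$ preserves the subspace and commutes with $G$, so $b'$ is also $Gr_i$-orthogonal to it. Thus
\begin{align*}
\langle a,Gr_ia\rangle-D_{Gr_i}(a|R\cup Y_i)&=\langle b,Gr_ib\rangle\le w_i\langle b,Gb\rangle\\
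&=w_i\bigl[D_G(a|R)-D_G(a|R\cup Y_i)\bigr].
\end{align*}
Summing over $i$ and using \eqref{eq:eps} and \eqref{eq:dual}, we get
\begin{align}
D_{G'}(a|R)\le[1+u\varepsilon C(t)]\,D_G(a|R)+u\sum_iD_{Gr_i}(a|R\cup Y_i).\label{eq:step}
\end{align}

Each pair $(R\cup Y_i,Gr_i)$ is admissible at time $t$. For $a=\sum_Xp_Xa_X$ we may therefore apply \eqref{eq:primal} to every term on the right of \eqref{eq:step}. The resulting terms recombine through
\[
D_G(a_X|R)+u\sum_iD_{Gr_i}(a_X|R\cup Y_i)\le D_{G'}(a_X|R).
\]
Moreover, $G'\le G\exp(u\sum_ir_i)\le(1+\zeta u^2)G'$, where $\zeta$ depends only on $\sum_iw_i$. We conclude that
\[
C(t+u)\le(1+\zeta u^2)[1+u\varepsilon C(t)]\,C(t),
\]
and hence $1/C(t+u)\ge1/C(t)-u\varepsilon-\zeta u^2$. Iterating up to $t=1$ and letting $u\to0$ gives $C(1)\le1/(1-\varepsilon)$.

Finally take $t=1$, $R=\emptyset$ and $K=1$. Then $\langle a,Ga\rangle$ is proportional to $\tr(a^\dagger e^{\tau F}ae^{-\beta H_\Lambda})$. Choose $p_X=\|f_X\|/g$ and $a_X=f_X/p_X$ for the nonzero $f_X$. Each $a_X$ commutes with $F$ and has norm $g$, so $D_G(a_X|\emptyset)\le g^2\langle1,G1\rangle$. Therefore
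\[
\frac{d^2}{d\tau^2}\log\langle e^{\tau F}\rangle_\beta=\frac{D_G(F|\emptyset)}{\langle1,G1\rangle}\le\frac{g\bar F}{1-\varepsilon}=\frac{\bar F}{2(\beta_c-\beta-|\tau|)} .
\]
Integrating twice proves \eqref{eq:mgf}. $\square$

\section{Summary and open problems}\label{sec:summary}

A bound on the energy of each spin guarantees a high-temperature phase for commuting interactions. It gives no such guarantee for general quantum interactions, even on a translation-invariant spin-$1/2$ chain. Some restriction on the sizes of the terms is therefore necessary in concentration theorems such as that of Ref.~\cite{KS}.

We have not determined the optimal restriction. The exponent $1/3$ comes from balancing two couplings in our construction, and Ref.~\cite{PZC} suggests that it may be improved to $1/2$. We also leave open whether the threshold $\beta g\sim k^{-1/2}$ for Pauli Hamiltonians extends to arbitrary $k$-body terms. Finally, Theorem~\ref{thm:main} concerns variational equilibrium states and finite-volume Gibbs states. We make no claim about an infinite-volume time evolution for this interaction.

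\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The interaction is a sum over scales $j=1,2,\dots$. Scale $j$ will be ordered for all $\beta\in[1/j,j]$.

\subsection{Markers}

Write configurations in the $\sigma^z$ basis as sequences of signs. For $j\ge1$, $\sigma=\pm$ and $\bar\sigma=-\sigma$, consider the word
\begin{align}
\bar\sigma\ \underbrace{\sigma\cdots\sigma}_{j+5}\ \bar\sigma\ \sigma\ {*}\ {*}\ {*}\ \sigma\ \bar\sigma
\end{align}
of length $\nu_j=j+13$, where each $*$ is arbitrary. An occurrence starting at $x$ is a \emph{marker of type $(j,\sigma)$ at $x$}. Its three unconstrained spins are called \emph{free} and are labeled $(x,0)$, $(x,1)$, $(x,2)$. The presence of a marker is described by a local diagonal projection.

\begin{prop}\label{prop:marker}
{\rm(i)} In any configuration, a free spin of one marker belongs to no other marker.

{\rm(ii)} Suppose that $g\le1$, that $\beta\le j$, and that every term of $H_\Lambda$ commutes with all marker projections. Put $p_j=(2e^{2j})^{-\nu_j}$. For any $N$ disjoint intervals of length $\nu_j$ in $\Lambda$, the Gibbs probability that none of them is a marker of type $(j,\sigma)$ is at most $(1-p_j)^N$.
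\end{prop}

The proof is in \ref{app:marker}. By (i), applied before and after the flip, flipping a free spin neither creates nor destroys a marker. Call a joint eigenspace of the marker projections in $\Lambda$ a \emph{sector}. Each sector is then the tensor product of the spaces of its free spins with a multiplicity space.

\subsection{Strings}

Fix $j$ and a large integer $m=m_j$, to be chosen below. Set
\begin{align}
M=\lceil\log^2m\rceil,\qquad J=m^{-5/6}\log m,\qquad c=m^{-1/3},\label{eq:par}
\end{align}
and assume $M\ge\nu_j$. We often suppress the index $j$.

Let $\pi(y)$ be the position of the first marker of type $(j,+)$ that starts in the \emph{window} $[y,y+M)$, if there is one. Write $\mathsf X,\mathsf Z$ for Pauli operators on free spins, and define
\begin{align}
P^+_x&=\mathsf Z_{x,1}\prod_{a=1}^{m-1}\mathsf X_{\pi(x+aM),1}\prod_{a=0}^{m-1}\mathsf X_{\pi(x+aM),0},\\
Q^+_x&=\mathsf Z_{x,2}\prod_{a=1}^{m-1}\mathsf X_{\pi(x+amM),2}\prod_{a=-m}^{m}\mathsf Z_{\pi(x+amM),0}.
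\end{align}
A string is \emph{active} if there is a marker of type $(j,+)$ at $x$ and all the values of $\pi$ in its formula exist. Otherwise it is defined to be zero. Each string is a Hermitian operator that commutes with all marker projections. It is supported in the union of the intervals $[y,y+2M)$ over its windows.

Put $P_x^-=\Theta(P_x^+)$ and $Q_x^-=\Theta(Q_x^+)$. In a fixed sector, strings of different types $(j,\sigma)$ act on different free spins. The active strings of one type are Pauli strings with the following properties.

\begin{itemize}
\item[(a)] \emph{Every nonempty product of distinct strings is traceless.} Only $P_x$ has a factor $\mathsf Z$ at $(x,1)$, and only $Q_x$ has one at $(x,2)$.

\item[(b)] \emph{For $0<a<m$, the string $P_x$ anticommutes with $P_{x+aM}$, and $Q_x$ anticommutes with $Q_{x+amM}$.} If $y$ is the position of the second string, then $\pi(y)=y$. The only anticommuting pair of factors is at $(y,1)$ or $(y,2)$, respectively.

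\item[(c)] \emph{Each $P_x$ anticommutes with at most $2mM$ strings $P_y$, and the same holds for $Q$.} Anticommutation of $P_x$ and $P_y$ requires $y=\pi(x+aM)$ or $x=\pi(y+aM)$ for some $0<a<m$. This leaves at most $m+mM$ values of $y$. The count for $Q$ is identical.

\item[(d)] \emph{$P_x$ and $Q_y$ anticommute if $x\equiv y\pmod M$ and $|x-y|<m^2M$.} Write $x=y+uM$. The equation $u+a=a'm$ has exactly one solution with $0\le a<m$ and $|a'|\le m$. Windows at distinct points of a residue class are disjoint, so the two strings share exactly one free spin.
\end{itemize}

\subsection{The interaction}

Define
\begin{align}
\bar P^\sigma_x=\frac1m\sum_{a=0}^{m-1}P^\sigma_{x+aM},\qquad
\bar Q^\sigma_x=\frac1m\sum_{a=0}^{m-1}Q^\sigma_{x+amM},\qquad
o_{j,x}=\bar P^+_x-\bar P^-_x .
\end{align}
By (b), $\|\bar P^\sigma_x\|$ and $\|\bar Q^\sigma_x\|$ are at most $m^{-1/2}$. The operators $\bar P_x^\sigma$ and $o_{j,x}$ involve at most $4mM$ sites, and $\bar Q^\sigma_x$ involves at most $6mM$.

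Let $L_1\le L_2\le\cdots$ be powers of two, to be chosen last, and put $c_{j\ell}=2^{j-\ell-1}c$ for $\ell\ge j$. The formal Hamiltonian of scale $j$ is
\begin{align}
H^{(j)}=-J\sum_{x}\sum_{\sigma=\pm}(\bar P^\sigma_x+\bar Q^\sigma_x)-\sum_{\ell\ge j}c_{j\ell}\sum_x\Bigl(\frac1{L_\ell}\sum_{y=x}^{x+L_\ell-1}o_{j,y}\Bigr)^2 .\label{eq:Hj}
\end{align}
Its terms are the multiples of $\bar P^\sigma_x$ and $\bar Q^\sigma_x$, together with the multiples of $o_{j,y}o_{j,z}+o_{j,z}o_{j,y}$ obtained by expanding the squares. We call the latter the \emph{ferromagnetic terms}. The interaction in Theorem~\ref{thm:main} is the sum over all $j$. It is translation invariant and $\Theta$-invariant, and $\Theta(o_{j,x})=-o_{j,x}$.

The translates of a term of norm $w$ on $N$ sites contribute at most $wN^{1+\alpha}$ to $\sum_{X\ni0}|X|^\alpha\|h_X\|$. For $0\le\alpha<1/3$, scale $j$ therefore contributes at most
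\begin{align}
\frac{4J}{\sqrt m}(6mM)^{1+\alpha}+\frac{4c}{m}(8mM)^{1+\alpha}=\mathcal O\bigl(m^{\alpha-1/3}\log^4m\bigr),\label{eq:load}
\end{align}
whatever the lengths $L_\ell$ are. We take $m_j$ so large that \eqref{eq:load} is at most $2^{-j}$ for $\alpha=\frac13(1-1/j)$. This gives \eqref{eq:norms}.

\subsection{Order on a finite length scale}

The next proposition shows that polarizing a single family is almost optimal. Its proof is in \ref{app:free}.

\begin{prop}\label{prop:free}
Let $t>0$, and consider a finite set of Hermitian Pauli strings with property {\rm(a)}.

{\rm(i)} If $K_1,K_2,\dots$ are real linear combinations of disjoint subsets of the strings, then $\ntr e^{\sum_iK_i}\le\prod_i\ntr e^{K_i}$.

{\rm(ii)} Let $A$ and $B$ each be a sum of at most $N$ distinct strings, and suppose that every string in $A$ anticommutes with every string in $B$. Then
\begin{align}
\ntr e^{t(A+B)}\le(1+t^2N)\,e^{t^2N/2}.\label{eq:upper}
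\end{align}

{\rm(iii)} Let $A$ be a sum of $N$ distinct strings, each anticommuting with at most $d$ of the others, where $d\ge2$. Put $\delta=dt^2$. Then $\log\ntr e^{tA}\ge(1-\delta)t^2N/2$. In the state proportional to $e^{tA}$, each string in $A$ has expectation at least $(1-\delta)t$.
\end{prop}

If all the strings commuted, the exponent in \eqref{eq:upper} would be about twice as large. This is where the quantum mechanism enters.

Fix $j$ and $\beta\in[1/j,j]$, and put $t=\beta J$ and $p=p_j$. Let $Z'_\Lambda$ and $\Pre'$ be the partition function and the pressure after deleting the ferromagnetic terms of scale $j$ only. We claim that, for sufficiently large $m_j$,
\begin{align}
\Pre-\Pre'\ge\tfrac14\beta c\,t^2p^2 .\label{eq:gain}
\end{align}

Take $\Lambda=\{1,\dots,n\}$. Below, $\mathcal O(1)$ denotes quantities bounded independently of $n$ and of the sector. In a sector, different scales act on different free spins, so the trace factorizes over scales. Let $z$ and $z'$ be the normalized traces of the Boltzmann factor of scale $j$, with and without its ferromagnetic terms. Let $\mathbb E'$ average over sectors in the Gibbs state belonging to $Z'_\Lambda$. Jensen's inequality gives
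\begin{align}
\log\frac{Z_\Lambda}{Z'_\Lambda}=\log\mathbb E'\frac z{z'}\ge\mathbb E'[\log z-\log z'].\label{eq:jensen}
\end{align}

Let $\Lambda^\circ$ consist of the sites at distance at least $4m^2M$ from the ends of $\Lambda$. Up to $\mathcal O(1)$ in norm, the first part of \eqref{eq:Hj}, restricted to $\Lambda$, equals
\[
-J\sum_{x\in\Lambda^\circ}\sum_\sigma(P_x^\sigma+Q_x^\sigma).
\]
Let $N^\sigma$ count the markers of type $(j,\sigma)$ starting in $\Lambda^\circ$. Let $N_P$ and $N_Q$ count the active strings $P^+_x$ and $Q^-_x$ with $x\in\Lambda^\circ$.

\emph{Upper bound on $z'$.} Divide each residue class of $\Lambda^\circ$ modulo $M$ into blocks of $m^2$ consecutive elements, allowing one shorter block. There are $n/m^2+\mathcal O(1)$ blocks. By (d), Proposition~\ref{prop:free}(ii) applies to the strings of one type in one block, with $N\le m^2$ the number of markers of that type in the block. Combining the blocks by part (i), we obtain
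\begin{align}
\log z'\le\frac{t^2}2(N^++N^-)+\frac{2n}{m^2}\log(1+t^2m^2)+\mathcal O(1).\label{eq:zup}
\end{align}

\emph{Lower bound on $z$.} We use the Peierls--Bogoliubov inequality, with trial state proportional to
\[
\exp\Bigl[t\sum_{x\in\Lambda^\circ}(P^+_x+Q^-_x)\Bigr].
\]
By (a), all $P_x^-$ and $Q_x^+$ have zero expectation in this state. By (c), Proposition~\ref{prop:free}(iii) applies with $\delta=2mMt^2$, which is less than one for large $m$. Hence the sum of the $o_{j,y}$ supported in $\Lambda$ has expectation at least $(1-\delta)tN_P-\mathcal O(1)$.

Restricting the ferromagnetic terms to $\Lambda$ simply omits from each square those $o_{j,y}$ that are not supported in $\Lambda$. Every level $\ell$ thus makes a nonnegative contribution. We keep only $\ell=j$, which has coefficient $c/2$ and at most $n+L_j$ nonzero squares. The Cauchy--Schwarz inequality gives
\begin{align}
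\log z\ge\frac{(1-\delta)t^2}2(N_P+N_Q)+\frac{\beta c}2\,\frac{(1-\delta)^2t^2N_P^2}n-\mathcal O(1).\label{eq:zlow}
\end{align}

\emph{Average over sectors.} A string has at most $2m+1$ windows. Proposition~\ref{prop:marker}(ii) therefore gives
\[
\mathbb E'N^+\ge pn-\mathcal O(1),\qquad\mathbb E'(N^+-N_P)\le\kappa n,\qquad\mathbb E'(N^--N_Q)\le\kappa n,
\]
where $\kappa=(2m+1)(1-p)^{\lfloor M/\nu_j\rfloor}$. For large $m$ we have $\kappa<p$. Inserting \eqref{eq:zup} and \eqref{eq:zlow} into \eqref{eq:jensen} and letting $n\to\infty$, we find
\begin{align}
\frac{\Pre-\Pre'}{t^2}\ge\frac{\beta c}2(1-\delta)^2(p-\kappa)^2-\delta-\kappa-\frac{2\log(1+t^2m^2)}{t^2m^2}.\label{eq:balance}
\end{align}

Let $m\to\infty$ at fixed $j$. By \eqref{eq:par}, uniformly in $\beta\in[1/j,j]$, we have $\delta=\mathcal O(m^{-2/3}\log^4m)$, the number $\kappa$ decays faster than any power of $m$, and the last term is $\mathcal O(c/\log m)$. All three are negligible compared with $c$, which proves \eqref{eq:gain}. The required size of $m_j$ depends only on $j$, and not on the other scales or on the lengths $L_\ell$. We now fix all the $m_j$.

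Write $q_j$ for the quantity \eqref{eq:q} with $o=o_{j,0}$. Using an equilibrium state $\omega$ as a trial state for $\Pre'$ gives
\[
\Pre-\Pre'\le\beta\sum_{\ell\ge j}c_{j\ell}\,q_j(L_\ell;\omega)\le\beta c\,q_j(L_j;\omega).
\]
With \eqref{eq:gain}, this yields
\begin{align}
q_j(L_j;\omega)\ge\gamma_j:=\Bigl(\frac{J_jp_j}{2j}\Bigr)^2\qquad\text{for all }\beta\in[1/j,j],\label{eq:seed}
\end{align}
for every choice of the lengths.

\subsection{Extension to infinite distance}

It remains to choose the lengths so that little order is lost from one level to the next. The following proposition is proved in \ref{app:lengths}.

\begin{prop}\label{prop:lengths}
The lengths $L_\ell$ can be chosen so that, for all $j\le\ell$ and $\beta\in[1/\ell,\ell]$, every equilibrium state satisfies
\begin{align}
q_j(L_\ell;\omega)-q_j(L_{\ell+1};\omega)\le2^{-\ell-1}\gamma_j .\label{eq:loss}
\end{align}
\end{prop}

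Given $\beta\in(0,\infty)$, choose $j$ with $\beta\in[1/j,j]$. Summing \eqref{eq:loss} over $\ell\ge j$ and using \eqref{eq:seed} gives $q_j(\infty;\omega)\ge\gamma_j/2$; here we use that the lengths chosen in \ref{app:lengths} tend to infinity. Theorem~\ref{thm:main} follows with $o=o_{j,0}$ and $\mu=\sqrt{\gamma_j/2}$. $\square$

\appendix

\section{Proof of Proposition~\ref{prop:marker}}\label{app:marker}

(i) Call a maximal run of equal spins \emph{long} if its length is at least six. A marker consists of one spin, then a long run, then a \emph{tail} of seven spins. The first spin of the tail is a run of length one. Any run that meets tail positions $2$ to $6$ is contained in them. Hence no long run meets the first six positions of a tail.

The free spins occupy tail positions $3$ to $5$. They therefore neither lie in a long run nor immediately precede one. It remains to show that the tails of distinct markers are disjoint. If two tails start at the same site, they follow the same long run and the markers coincide. If one starts at a later site of the other, its long run ends within the first six positions of that other tail, which is impossible.

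(ii) Let $I$ be one of the intervals and let $\Pi$ be its marker projection, so that $\ntr\Pi\ge2^{-\nu_j}$. Let $E$ project onto the absence of markers of type $(j,\sigma)$ on any chosen collection of the other intervals.

Write $H_\Lambda=H'+V$, where $V$ collects the terms meeting $I$. Then $\|V\|\le\nu_j$, and both $H'$ and $V$ commute with $\Pi$ and $E$. The operators $H'$ and $E$ act trivially on $I$. Comparing traces on the ranges of $\Pi E$ and of $E$, we get
\begin{align*}
\tr(\Pi Ee^{-\beta H_\Lambda})&\ge e^{-\beta\nu_j}\tr(\Pi Ee^{-\beta H'})\\
&\ge(2e^{\beta})^{-\nu_j}\tr(Ee^{-\beta H'})\ge p_j\tr(Ee^{-\beta H_\Lambda}).
\end{align*}
The claim follows by applying this to the intervals one at a time. $\square$

\section{Proof of Proposition~\ref{prop:free}}\label{app:free}

By (a), a word in the strings has normalized trace $\pm1$ if each string occurs an even number of times, and zero otherwise. In particular, $\ntr(UV)=\ntr U\;\ntr V$ when $U$ and $V$ are polynomials in disjoint sets of strings.

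(i) The Golden--Thompson inequality gives
\[
\ntr e^{K_1+K'}\le\ntr(e^{K_1}e^{K'})=\ntr e^{K_1}\;\ntr e^{K'},\qquad K'=\sum_{i>1}K_i .
\]
Now iterate.

(ii) Odd moments of $A+B$ vanish. Counting pairings gives $0\le\ntr A^{2a}\le(2a-1)!!\,N^a$, and likewise for $B$. Since $AB=-BA$, we have $(A+B)^2=A^2+B^2$, and $A^2$ commutes with $B^2$. For independent standard Gaussian variables $\xi_1,\xi_2$, it follows that
\[
\ntr(A+B)^{2r}\le N^r\,\mathbb E(\xi_1^2+\xi_2^2)^r=(2N)^rr! .
\]
Using $\binom{2r}r\ge4^r/(2r+1)$, we conclude that
\[
\ntr e^{t(A+B)}\le\sum_{r\ge0}\frac{(2t^2N)^rr!}{(2r)!}\le\sum_{r\ge0}(2r+1)\frac{(t^2N/2)^r}{r!}=(1+t^2N)e^{t^2N/2}.
\]

(iii) Write $A=\sum_iS_i$. Consider the state proportional to $e^K$, where $K=\sum_it_iS_i$ and $0\le t_i\le t$. Define the Duhamel function by
\[
(S,S)=\frac1{\tr e^K}\int_0^1\tr\bigl(e^{uK}Se^{(1-u)K}S\bigr)du .
\]
For Hermitian $S$ it satisfies the standard bounds~\cite{DLS}
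\begin{align}
\langle S^2\rangle-\tfrac1{12}\langle[S,[S,K]]\rangle\le(S,S)\le\langle S^2\rangle .\label{eq:duh}
\end{align}
In an eigenbasis of $K$, these reduce to $1\le(x/2)\coth(x/2)\le1+x^2/12$.

We have $\partial\langle S_i\rangle/\partial t_i=(S_i,S_i)-\langle S_i\rangle^2\in[0,1]$, and $\langle S_i\rangle=0$ when $t_i=0$. Thus $0\le\langle S_i\rangle\le t$ for all $i$. The double commutator $[S_i,[S_i,K]]$ equals $4\sum t_{i'}S_{i'}$, summed over the strings anticommuting with $S_i$. Its expectation is at most $4dt^2$. By \eqref{eq:duh},
\[
\frac{\partial\langle S_i\rangle}{\partial t_i}\ge1-\frac{dt^2}3-t^2\ge1-\delta .
\]
Hence $\langle S_i\rangle\ge(1-\delta)t_i$. Setting all $t_i=u$ and integrating $\sum_i\langle S_i\rangle$ over $u\in[0,t]$ gives the bound on $\log\ntr e^{tA}$. $\square$

\section{Proof of Proposition~\ref{prop:lengths}}\label{app:lengths}

Let $e_0(\omega)$ be the energy density of the non-ferromagnetic terms of all scales. Equilibrium states maximize
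\[
\Phi(\omega)=s(\omega)-\beta e_0(\omega)+\beta\sum_{i\ge1}\sum_{j\le i}c_{ji}\,q_j(L_i;\omega).
\]
By \eqref{eq:load}, the series converges uniformly in $\omega$ and in the lengths.

Suppose that $L_1,\dots,L_{\ell-1}$ have been chosen. For $L$ a power of two or $L=\infty$, let $\Phi_L$ be the same functional with every $L_i$, $i\ge\ell$, replaced by $L$. As $L$ increases through powers of two, the upper semicontinuous functionals $\Phi_L$ decrease pointwise to $\Phi_\infty$.

Let $\lambda=\lim_L\max\Phi_L$. The sets $\{\omega:\Phi_L(\omega)\ge\lambda\}$ are nonempty, compact and nested, so they have a common point. Hence $\lambda=\max\Phi_\infty$. All these maxima are Lipschitz functions of $\beta$ with a common constant, so the convergence is uniform on $[1/\ell,\ell]$. We may therefore choose a power of two $L_\ell$, larger than all previous lengths, such that on this interval
\begin{align}
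\max\Phi_{L_\ell}-\max\Phi_\infty\le\eta_\ell:=\frac{2^{-\ell-1}}\ell\min_{j\le\ell}c_{j,\ell+1}\gamma_j .
\end{align}

Whatever larger lengths are chosen afterwards, we have $\Phi_\infty\le\Phi\le\Phi_{L_\ell}$. If $\omega$ maximizes $\Phi$, then $\Phi(\omega)\ge\max\Phi_\infty$, and so $\Phi_{L_\ell}(\omega)-\Phi(\omega)\le\eta_\ell$. The left side is a sum of nonnegative terms, one of which is
\[
\beta c_{j,\ell+1}\bigl[q_j(L_\ell;\omega)-q_j(L_{\ell+1};\omega)\bigr].
\]
Since $\beta\ge1/\ell$, this proves \eqref{eq:loss}. $\square$

\begin{thebibliography}{99}

\bibitem{KS} T.~Kuwahara, K.~Saito, Gaussian concentration bound and ensemble equivalence in generic quantum many-body systems including long-range interactions, Ann. Phys. 421 (2020) 168278; arXiv:1906.10872.

\bibitem{SSA} J.~S\'anchez-Segovia, J.~T.~Schneider, \'A.~M.~Alhambra, High-temperature partition functions and classical simulatability of long-range quantum systems, arXiv:2504.20901.

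\bibitem{Berg} T.~Bergamaschi, Fast mixing of all-to-all quantum systems at high temperatures, arXiv:2606.26090.

\bibitem{PZC} H.~Putterman, A.~Zlokapa, J.~Cotler, When quantum thermal states look classical, arXiv:2607.28536.

\bibitem{Israel} R.~B.~Israel, Convexity in the Theory of Lattice Gases, Princeton University Press, 1979.

\bibitem{BR} O.~Bratteli, D.~W.~Robinson, Operator Algebras and Quantum Statistical Mechanics, Vols.~1 and 2, 2nd ed., Springer, 1987 and 1997, Secs.~4.3 and 6.2.

\bibitem{BK} J.~Bricmont, A.~Kupiainen, High temperature expansions and dynamical systems, Commun. Math. Phys. 178 (1996) 703.

\bibitem{FU} J.~Fr\"ohlich, D.~Ueltschi, Some properties of correlations of quantum lattice systems in thermal equilibrium, J. Math. Phys. 56 (2015) 053302.

\bibitem{DM} R.~L.~Dobrushin, M.~R.~Martirosyan, Possibility of high-temperature phase transitions due to the many-particle nature of the potential, Theor. Math. Phys. 75 (1988) 443.

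\bibitem{HHKLP} Y.~Han, X.~Huang, Z.~Komargodski, A.~Lucas, F.~K.~Popov, Entropic order, arXiv:2503.22789.

\bibitem{Lucas} A.~Lucas, Spontaneous symmetry breaking at any temperature in a local one-dimensional model, arXiv:2610.07693.

\bibitem{Fendley} P.~Fendley, Free fermions in disguise, J. Phys. A 52 (2019) 335002.

\bibitem{AP} F.~C.~Alcaraz, R.~A.~Pimenta, Free fermionic and parafermionic quantum spin chains with multispin interactions, Phys. Rev. B 102 (2020) 121101.

\bibitem{Dyson} F.~J.~Dyson, Existence of a phase-transition in a one-dimensional Ising ferromagnet, Commun. Math. Phys. 12 (1969) 91.

\bibitem{CE} Y.~Chen, R.~Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, arXiv:2203.04163.

\bibitem{AKV} N.~Anari, F.~Koehler, T.-D.~Vuong, Trickle-down in localization schemes and applications, arXiv:2407.16104.

\bibitem{DLS} F.~J.~Dyson, E.~H.~Lieb, B.~Simon, Phase transitions in quantum spin systems with isotropic and nonisotropic interactions, J. Stat. Phys. 18 (1978) 335.

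\end{thebibliography}
\end{document}
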